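# Distributed convex optimization for nonlinear multi-agent systems under noise of unbounded state-dependent intensity over switching digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies distributed convex optimization for nonlinear agents of relative degree one described by random differential equations. Wang et al. (2022) gave conditions for exponential noise-to-state stability in the second moment that require uniformly bounded noise intensities, a fixed weight-balanced digraph, and gains satisfying a matrix inequality. We remove these three restrictions with a new algorithm. The intensities in the inputs and links may grow arbitrarily fast with the network state, and those of gradient evaluations with the query point, provided that an envelope of the growth is known. The digraph need only be uniformly jointly strongly connected. The costs are assumed to have Lipschitz gradients and known convexity moduli with a positive sum, and the agents' internal dynamics are assumed to be exponentially noise-to-state stable. For every $p\ge2$, the closed loop is exponentially noise-to-state stable in the $p$th moment with a linear gain, whatever the correlation of the noise. Each of the $n$ agents transmits $n$ vectors on a switching digraph, or at most two on a fixed digraph with known out-degrees. Conversely, exact time-invariant algorithms cannot in general tolerate unbounded intensities without superlinear messages and a gradient query away from the optimum.

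**Keywords** distributed optimization, random differential equations, multiplicative noise, switching digraphs, noise-to-state exponential stability

## 1 Introduction

Many coordination tasks require a network of agents to agree on the solution of

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ has access to $f_i$. Without noise, this distributed optimization problem (DOP) has been solved in continuous time [2, 3], over time-varying digraphs [4], and for uncertain nonlinear agents [5, 6]. With noise, Mateos-Núñez and Cortés [7] proved exponential noise-to-state (NOS) stability for white noise of bounded intensity on weight-balanced digraphs. Additive perturbations are treated in [8, 9]. Decaying gains give exact convergence under additive zero-mean noise on fixed unbalanced digraphs [10] and on switching balanced digraphs [11]. Li et al. [12] also allow intensities of linear growth, for martingale-difference noise and conditionally balanced graphs. For correlated noise of finite power, the natural models are random differential equations (RDEs) [13]. In this setting, Wang et al. [1, Theorem 1] gave a criterion for exponential NOS stability of nonlinear agents in the second moment. It assumes uniformly bounded intensities, a fixed weight-balanced digraph, and the feasibility of a matrix inequality. They leave time-varying unbalanced digraphs for future work.

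Bounded intensity excludes even a fading link, and the restriction is substantial for correlated noise. If $\sigma$ is a standard Gaussian variable, then $\dot x=-kx+\sigma x$ gives $\mathrm E x(t)^2=x(0)^2\mathrm e^{2t^2-2kt}$, which is unbounded for every gain $k$ when $x(0)\neq0$. Nonlinear damping helps when the noise enters together with the control [13]. It does not directly help with a corrupted message or gradient, because a larger gain also amplifies the corruption. To our knowledge, no NOS stability result for the DOP covers correlated noise of unbounded intensity in links and gradients.

The contributions of this paper are as follows. First, we give an algorithm that is exponentially NOS stable for intensities with any prescribed growth envelope, under the assumptions of Subsection 2.3 (Theorem 1). A second-moment bound on the noise suffices for a second-moment bound on the error. Second, the result holds on unbalanced, uniformly jointly strongly connected digraphs, with explicit gains and no matrix inequality. Third, we prove that the restriction on gradient noise and the two main devices of the algorithm are necessary for exact time-invariant algorithms (Theorem 2). In particular, no choice of gains extends the algorithm of [1] to unbounded intensities. Finally, the result is applied to average consensus.

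Several ingredients have precedents. Truncating a gradient around its value at an anchor point is used for heavy-tailed stochastic optimization in [14, 15]. Nonlinear transmit and receive maps are used against additive impulsive noise in [16]. Our relay schemes draw on averages of stored gradient steps [17], leader-following estimation [18] and push-pull communication [19]. The local controller combines nonlinear damping with a conditional integrator [20], and the proof uses Lyapunov functions of maximum type [21]. The new point is to make the optimization loop contract in magnitude, so that noise may erase or reverse a signal but cannot amplify it enough to destabilize the loop.

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. Vector and matrix inequalities are entrywise. A Metzler matrix has nonnegative off-diagonal entries. The projection onto the closed ball of radius $R\ge0$ centered at the origin is $\mathrm{sat}_R$. The vector $\mathrm{sat}_R(\xi)$ is 1-Lipschitz in each of $R$ and $\xi$. The letter $c$ denotes positive constants that may change from line to line and do not depend on time, the initial state or the noise.

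For a nondecreasing function $k$ and vectors $\xi,\xi'$,

$$\langle \xi-\xi',\,k(|\xi|)\xi-k(|\xi'|)\xi'\rangle\ \ge\ \tfrac12\big(k(|\xi|)+k(|\xi'|)\big)|\xi-\xi'|^2,\tag{2}$$

since the two sides differ by $\frac12(k(|\xi|)-k(|\xi'|))(|\xi|^2-|\xi'|^2)$.

### 2.2 Graph theory

The agents form the set $\mathcal V=\{1,\dots,n\}$. The weights $a_{ij}(t)\ge0$ are bounded and measurable, with $a_{ii}=0$. Agent $i$ hears agent $j$ at time $t$ when $a_{ij}(t)>0$. The in-degree and out-degree of $i$ are $\sum_j a_{ij}$ and $d_i^{\rm o}=\sum_j a_{ji}$, which agree on a weight-balanced digraph. We fix a number $d\ge n$ that bounds all degrees.

### 2.3 Problem formulation

Let a vector process $\sigma(t)$ collect all noises. Let $X$ be the closed-loop state, which consists of the plant and controller states of all agents. As in [1], agent $i$ obeys

$$\dot z_i=g_{i1}(z_i,x_i,w_i)+\varphi_i^0(X,t)\sigma,\qquad \dot x_i=g_{i2}(z_i,x_i,w_i)+\varphi_i^1(X,t)\sigma+u_i.\tag{3}$$

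Here $x_i\in\mathbb R^m$ is measured, $z_i$ is not, and $w_i$ is an unknown constant. There are two further sources of noise.

(1) Computation noise. An evaluation of $\nabla f_i$ at a point $q$ returns

$$\hat\nabla f_i(q)=\nabla f_i(q)+\varphi^2(q,X,t)\sigma.$$

(2) Communication noise. A vector $\zeta\in\mathbb R^m$ sent over a link arrives as

$$\zeta+\varphi^3(\zeta,X,t)\sigma.$$

Each evaluation, and each vector on each link, has its own intensity matrix. We omit these indices.

**Assumption 1.** There are $T>0$ and $\delta\in(0,1]$ such that, for every $t\ge t_0$, the edges with $\int_t^{t+T}a_{ij}(s)\,\mathrm ds\ge\delta$ form a strongly connected digraph.

**Assumption 2.** Each $f_i$ is continuously differentiable. There are known constants $L>0$ and $\mu_i$, with $\sum_i\mu_i>0$, such that

$$\mu_i|q-q'|^2\le\langle\nabla f_i(q)-\nabla f_i(q'),q-q'\rangle\le L|q-q'|^2\quad\text{for all }q,q'.$$

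**Remark 1.** Some $\mu_i$ may be zero or negative. Problem (1) has a unique solution $x^*$. Put

$$G_i(q)=q-\nabla f_i(q)/L,\qquad \rho_i=1-\mu_i/L,\qquad \bar\rho=\frac1n\sum_i\rho_i<1.$$

A $C^1$ function $h$ with $0\le\langle\nabla h(q)-\nabla h(q'),q-q'\rangle\le\rho|q-q'|^2$ has a $\rho$-Lipschitz gradient [22, Theorem 2.1.5]. Hence $G_i$ is $\rho_i$-Lipschitz. Also, $\frac1n\sum_iG_i(x^*)=x^*$.

**Assumption 3.** The intensities are measurable in $t$. They are locally bounded and locally Lipschitz in their other arguments, uniformly in $t$. There is a known, nondecreasing, locally Lipschitz function $\Phi:[0,\infty)\to[1,\infty)$ such that

$$\|\varphi_i^1\|\le\Phi(|X|),\qquad\|\varphi^2\|\le\Phi(|q|),\qquad\|\varphi^3\|\le\Phi(|\zeta|)+\Phi(|X|).$$

**Assumption 4.** The process $\sigma$ is measurable, and almost all its paths are locally square integrable.

**Assumption 5.** The maps $g_{i1},g_{i2}$ are locally Lipschitz in $(z_i,x_i)$, and there is $z_i^*$ with $g_{i1}(z_i^*,x^*,w_i)=0$. Write $\tilde z_i=z_i-z_i^*$, $\tilde x_i=x_i-x^*$, $h_i=|\tilde z_i|+|\tilde x_i|$ and $g_i^*=g_{i2}(z_i^*,x^*,w_i)$. There are $C^1$ functions $V_i(\tilde z_i)$, constants $\tau,\theta,c_0>0$, and a known $\gamma\ge1$ such that, along (3) and for all states and noise values,

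$$|\tilde z_i|^2\le V_i\le\tau|\tilde z_i|^2,\qquad \dot V_i\le-\theta V_i+\theta\gamma^2|\tilde x_i|^2+c_0|\sigma|^2.\tag{4}$$

In addition,

$$|g_i^*|\le\Phi(|x^*|),\qquad|g_{i2}(z_i,x_i,w_i)-g_i^*|\le\Phi(|x^*|+h_i)\,h_i.\tag{5}$$

**Remark 2.** No growth restriction is placed on $\Phi$. Assumption 4 holds whenever $\sup_t\mathrm E|\sigma(t)|^2<\infty$, and it requires no stationarity, independence, zero mean or law of large numbers. Condition (4) is the counterpart of [1, Assumption 7], written for the actual noise term in (3). By Young's inequality, it holds with adjusted constants if its noise-free version holds, $\varphi_i^0$ is bounded, and $|\nabla V_i|\le c|\tilde z_i|$. An envelope in (5) that does not depend on $x^*$ exists if $g_{i2}$ is $C^1$, $w_i$ lies in a compact set, and $z_i^*$ is bounded for bounded $(x^*,w_i)$.

The algorithm has four parts. Each agent keeps some vectors, called registers, from which it forms a reference $r_i$.

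*Anchored gradient step.* Agent $i$ evaluates its gradient at $0$ and at $r_i$, and computes

$$A_i=-\hat\nabla f_i(0)/L,\qquad \hat G_i=A_i+\mathrm{sat}_{\rho_i|r_i|}\big(r_i-\hat\nabla f_i(r_i)/L-A_i\big).\tag{6}$$

*Expanded messages.* A register $y$ is transmitted as $\mathcal H(y)=\psi(|y|)y/|y|$, with $\mathcal H(0)=0$. The receiver applies $\mathcal H^{-1}$ and obtains a copy $\hat y$. We use one of three profiles $\psi$.

- (E1) In general, $\psi$ is the piecewise linear interpolant of $\psi(0)=0$, $\psi(1)=1$ and
$$\psi(k+1)=2\psi(k)+k\big[\Phi(\psi(k))+\Phi(k^2)\big],\qquad k=1,2,\dots$$
- (E2) If $\|\varphi^3\|\le c(1+|\zeta|+|X|)$, one may take $\psi(\ell)=\mathrm e^\ell-1$.
- (E3) If $\|\varphi^3\|\le\Phi(|X|)$, one may take $\psi(\ell)=\chi\ell\,\Phi(\chi\ell)$ with a constant $\chi\ge1$.

*Relay.* On a switching digraph, the agents know $n$ and their own labels. Agent $i$ keeps $y_i^1,\dots,y_i^n$ and runs

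$$\dot y_i^i=-y_i^i+\hat G_i,\qquad \dot y_i^k=\sum_ja_{ij}(t)(\hat y_j^k-y_i^k)\ \ (k\ne i),\qquad r_i=\frac1n\sum_ky_i^k.\tag{7}$$

On a fixed digraph, two registers suffice if each agent knows its out-degree and one designated agent, say agent 1, knows $n$:

$$\begin{aligned}
&\dot p_1=-np_1+\sum_{j\ne1}a_{1j}\hat p_j+\hat G_1,&& r_1=p_1,\\
&\dot p_i=-d_i^{\rm o}p_i+\sum_{j\ne1}a_{ij}\hat p_j+\hat G_i,&&\dot r_i=\sum_ja_{ij}(\hat r_j-r_i)\quad(i\ne1).
\end{aligned}\tag{8}$$

*Local controller.* With $s_i=x_i-r_i+\varsigma_i$ and $|\varsigma_i(t_0)|\le1$, let

$$\dot\varsigma_i=-\varsigma_i+\mathrm{sat}_1(s_i),\qquad u_i=\dot r_i-\dot\varsigma_i-\kappa(|s_i|+|r_i|)s_i,\tag{9}$$

where

$$\kappa(\ell)=3(1+\ell)\Phi(\ell^2)^2+20\gamma\,\Phi\big(10\gamma(1+\ell)\big).\tag{10}$$

Agent $i$ reads $\dot r_i$ from the right-hand side of (7) or (8), so it differentiates no signal.

The roles of the parts are as follows. Without noise, $\hat G_i=G_i(r_i)$ and $\hat y=y$, and the relay seeks a fixed point of $\frac1n\sum_iG_i$. With noise, the anchor keeps the slope of $\hat G_i$ in $|r_i|$ at $\rho_i$, and the decoder compresses large errors. The state $\varsigma_i$ is a bounded integrator that cancels the unknown constant $g_i^*$.

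Both relays have the compact form

$$\dot y_\alpha=M_{\alpha\alpha}(t)y_\alpha+\sum_{\beta\ne\alpha}M_{\alpha\beta}(t)\hat y_{\alpha\beta}+\sum_iB_{\alpha i}\hat G_i,\qquad r_i=\sum_\alpha C_{i\alpha}y_\alpha.\tag{11}$$

Here $\alpha,\beta$ range over at most $n^2$ registers, and $\hat y_{\alpha\beta}$ is the copy of $y_\beta$ decoded by the owner of $y_\alpha$. The matrices $B,C$ are constant and nonnegative. The matrix $M(t)$ is Metzler, with $M_{\alpha\alpha}\ge-d$ and $\sum_{\beta\ne\alpha}M_{\alpha\beta}\le d$. The closed-loop state is $X=(z,x,y,\varsigma)$. By (3) and (9), $|\varsigma_i(t)|\le1$ at all times, and

$$\dot s_i=g_{i2}(z_i,x_i,w_i)+\varphi_i^1\sigma-\kappa(|s_i|+|r_i|)s_i.\tag{12}$$

## 3 Noise-to-state exponential stability analysis

We first define the stability notion and prove three lemmas. The main theorem and its converse follow.

**Definition 1** (cf. [13]). The closed loop is NOS stable in the $p$th moment at $X^*$ if there are $\omega\in\mathcal{KL}$ and $\varrho\in\mathcal K$ such that, for all initial states and noises,

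$$\mathrm E|X(t)-X^*|^p\le\omega(|X(t_0)-X^*|,t-t_0)+\varrho\Big(\sup_{t_0\le s\le t}\mathrm E|\sigma(s)|^p\Big).\tag{13}$$

The stability is exponential if $\omega(\ell,t)=c\ell^p\mathrm e^{-c't}$ with $c,c'>0$.

**Lemma 1.** Let $W$ be the maximum of finitely many nonnegative, locally absolutely continuous functions $W_j$, and let $h\ge0$ be locally integrable. Suppose that $\dot W_j\le-\lambda W+h$ at almost every time at which $W_j=W>0$. Then, for $t\ge t_1$,

$$W(t)\le \mathrm e^{-\lambda(t-t_1)}W(t_1)+\int_{t_1}^t\mathrm e^{-\lambda(t-s)}h(s)\,\mathrm ds.$$

*Proof.* Consider a time at which $W$ and all $W_j$ are differentiable. If $W_j=W$, then $W-W_j$ has a minimum, so $\dot W=\dot W_j$. If $W=0$, then $\dot W=0$. Thus $\dot W\le-\lambda W+h$ almost everywhere, and we integrate. ∎

**Lemma 2.** Let Assumptions 1 and 2 hold, and put $D=\mathrm{diag}\{\rho_1,\dots,\rho_n\}$. Both relays have the following properties.

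(i) There is a constant matrix $\Pi\ge0$ with $M(t)\Pi+B=0$ and $C\Pi=\frac1n\mathbf 1\mathbf 1^{\rm T}$.

(ii) There are a locally absolutely continuous vector $v(t)$ and constants $\bar v,K$, depending only on the graph and the $\rho_i$, such that

$$1/d\le v_\alpha\le\bar v,\qquad Cv\le K\mathbf 1,\qquad\dot v\ge(M+BDC)v+\mathbf 1.$$

(iii) Suppose that at some time a vector function $e$ satisfies $|e|=\eta v_\alpha$ with $\eta>0$, and

$$|\dot e-M_{\alpha\alpha}e|\le\eta\Big(\sum_{\beta\ne\alpha}M_{\alpha\beta}v_\beta+(BDCv)_\alpha\Big)+\Delta.$$

Then, at that time,

$$\frac{\mathrm d}{\mathrm dt}\frac{|e|^2}{v_\alpha^2}\le\frac{\Delta^2-\eta^2}{v_\alpha}.\tag{14}$$

*Proof.* We first show that $\dot\xi=M(t)\xi$ is uniformly exponentially stable, by a standard propagation argument (cf. [23]). For $k\in\mathcal V$ and $\vartheta\in[1,d]$, consider

$$\dot\xi_k=-\vartheta\xi_k,\qquad\dot\xi_i=\sum_ja_{ij}(t)(\xi_j-\xi_i)\quad(i\ne k).\tag{15}$$

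Its transition matrix is nonnegative with row sums at most one. Take $\xi(t_1)=\mathbf 1$ and put $Q_i=\mathrm e^{d(t-t_1)}(1-\xi_i)\ge0$. Then $\dot Q_k\ge1$, and $\dot Q_i\ge\sum_ja_{ij}Q_j$ for $i\ne k$. Hence every $Q_i$ is nondecreasing, and $Q_k(t_1+T)\ge T$.

Suppose that the set $\{i:Q_i(t_1+lT)\ge T\delta^{l-1}\}$ contains $k$ and is not all of $\mathcal V$. Assumption 1 gives an edge leaving this set during the next window. The receiver of that edge has $Q_i(t_1+(l+1)T)\ge T\delta^l$. By induction, $Q_i(t_1+nT)\ge T\delta^{n-1}$ for all $i$. The row sums of the transition matrix over any interval of length $nT$ are therefore at most $1-T\delta^{n-1}\mathrm e^{-dnT}$. So (15) is uniformly exponentially stable.

For (7), $M$ consists of $n$ decoupled systems (15) with $\vartheta=1$. For (8), $M$ is constant and block triangular. Its $p$-block is the transpose of the matrix of (15) for the reversed graph, with $k=1$ and $\vartheta=n$. Its $r$-block is the diagonal block of (15), with $k=1$, on the indices $i\ne1$. Both blocks are Hurwitz.

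(i) For (7), let the row of $\Pi$ belonging to $y_i^k$ be the $k$th unit row. For (8), let $\Pi=-M^{-1}B=\int_0^\infty\mathrm e^{Mt}B\,\mathrm dt\ge0$. At a noise-free equilibrium of (8) with constant inputs, the sum of the $p$-equations gives $np_1=\sum_i\hat G_i$. The $r$-equations then give $r_i=p_1$. This proves the formula for $C\Pi$.

(ii) Solve $\dot v^0=Mv^0+\mathbf 1$ with $v^0(t_0)=\mathbf 1$. The solution is nonnegative and bounded. Since $\dot v^0_\alpha\ge1-dv^0_\alpha$, we have $v_\alpha^0\ge1/d$. Choose $K$ with $Cv^0(t)\le(1-\bar\rho)K\mathbf 1$ for all $t$, and put $v=v^0+K\Pi D\mathbf 1$. By (i),

$$Cv=Cv^0+K\bar\rho\mathbf 1\le K\mathbf 1,\qquad\dot v-Mv=\mathbf 1+KBD\mathbf 1\ge\mathbf 1+BDCv.$$

(iii) By (ii), $\frac{\mathrm d}{\mathrm dt}|e|\le\eta(\dot v_\alpha-1)+\Delta$. The left side of (14) equals $\frac{2\eta}{v_\alpha}\big(\frac{\mathrm d}{\mathrm dt}|e|-\eta\dot v_\alpha\big)$. It is thus at most $2\eta(\Delta-\eta)/v_\alpha\le(\Delta^2-\eta^2)/v_\alpha$. ∎

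**Lemma 3.** Under Assumptions 2 and 3, $\mathcal H$ is locally Lipschitz, $\mathcal H^{-1}$ is 1-Lipschitz, and

$$|\hat G_i-G_i(r_i)|\le3\Phi(|r_i|)|\sigma|/L,\qquad|\hat y_{\alpha\beta}-y_\beta|\le\|\varphi^3\|\,|\sigma|.\tag{16}$$

Moreover,

$$|\hat G_i|\le\rho_i|r_i|+c(1+|\sigma|),\qquad|\hat y_{\alpha\beta}|\le|y_\beta|+\varepsilon|X|+c_\varepsilon(1+|\sigma|).\tag{17}$$

The last inequality holds, with a suitable constant $c_\varepsilon$, for every $\varepsilon>0$ under (E1) or (E2), and for $\varepsilon\ge1/\chi$ under (E3).

*Proof.* In (6), write $A_i=G_i(0)+e_0$ and $r_i-\hat\nabla f_i(r_i)/L=G_i(r_i)+e_1$. Then $|e_0|\le\Phi(0)|\sigma|/L$ and $|e_1|\le\Phi(|r_i|)|\sigma|/L$. The saturation fixes $G_i(r_i)-G_i(0)$, so $|\hat G_i-G_i(r_i)|\le|e_0|+|e_1-e_0|$. Also $|\hat G_i|\le|A_i|+\rho_i|r_i|$. These give both bounds on $\hat G_i$.

For each profile, $\psi(\ell)/\ell$ is nondecreasing, locally Lipschitz on $[0,\infty)$, and at least one. For (E1), this holds because the successive slopes increase from one. Thus $\mathcal H$ is a locally Lipschitz bijection, and (2) gives $|\mathcal H(\xi)-\mathcal H(\xi')|\ge|\xi-\xi'|$. This completes the proof of (16).

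For the last inequality, drop the indices and start from

$$\psi(|\hat y|)\le\psi(|y|)+\|\varphi^3\||\sigma|.$$

Under (E1), let $k=\lfloor|y|+\sqrt{|X|}+|\sigma|\rfloor+1$. The right side is at most $\psi(k)+k[\Phi(\psi(k))+\Phi(k^2)]\le\psi(k+1)$. Hence

$$|\hat y|\le|y|+\sqrt{|X|}+|\sigma|+2.$$

Under (E2), we have $\mathrm e^{|\hat y|}\le\mathrm e^{|y|}(1+|X|)(1+c|\sigma|)$. Hence $|\hat y|\le|y|+\ln(1+|X|)+c|\sigma|$.

Under (E3), put $\ell=(|X|+|\sigma|)/\chi$. Then $\|\varphi^3\||\sigma|\le\psi(\ell)$. Since $\psi(\ell)/\ell$ is nondecreasing, $\psi$ is superadditive, and so $|\hat y|\le|y|+\ell$. ∎

**Theorem 1.** Let Assumptions 1–5 hold. Apply (6) and (9) with the relay (7), or with (8) if the digraph is fixed. Use (E1), or use (E2) or (E3) when its stated condition holds. In case (E3), take $\chi\ge\chi_0$, where $\chi_0$ depends only on the graph, the $\rho_i$ and $\gamma$.

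Then the noise-free closed loop has an equilibrium $X^*$ at which $x_i=x^*$ and $z_i=z_i^*$ for all $i$. From every initial state with $|\varsigma_i(t_0)|\le1$, the closed loop almost surely has a unique solution on $[t_0,\infty)$, and

$$|X(t)-X^*|^2\le\Gamma\Big(\mathrm e^{-\lambda(t-t_0)}|X(t_0)-X^*|^2+\int_{t_0}^t\mathrm e^{-\lambda(t-s)}|\sigma(s)|^2\,\mathrm ds\Big).\tag{18}$$

Here $\lambda=\min\{1,\theta/2,1/(2\bar v)\}$, and $\Gamma$ does not depend on the initial state or the noise. Consequently, for every $p\ge2$ and every deterministic initial state,

$$\big(\mathrm E|X(t)-X^*|^p\big)^{2/p}\le\Gamma\mathrm e^{-\lambda(t-t_0)}|X(t_0)-X^*|^2+\frac\Gamma\lambda\sup_{t_0\le s\le t}\big(\mathrm E|\sigma(s)|^p\big)^{2/p}.\tag{19}$$

In particular, the closed loop is exponentially NOS stable in the $p$th moment.

*Proof.* Put $y_\alpha^*=\sum_i\Pi_{\alpha i}G_i(x^*)$. By Lemma 2(i) and Remark 1, this is a noise-free equilibrium of (11) with $r_i=x^*$. The function $\ell\mapsto\ell\kappa(\ell+|x^*|)$ increases continuously from zero and exceeds $\Phi(|x^*|)\ge|g_i^*|$ at $\ell=1$. Hence there is $s_i^*$ with

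$$\kappa(|s_i^*|+|x^*|)s_i^*=g_i^*,\qquad|s_i^*|\le1.$$

Setting $\varsigma_i^*=s_i^*$, $x_i=x^*$ and $z_i=z_i^*$ gives the equilibrium $X^*$. A tilde will denote the deviation from $X^*$.

Fix a locally square integrable noise path. On bounded sets, the closed-loop vector field is bounded by $c(1+|\sigma(t)|)$ and is Lipschitz with a constant of the same form. So there is a unique maximal Carathéodory solution. It depends measurably on the path, as its Picard iterates do.

*Step 1: a global bound.* Consider

$$W=\max_{\alpha,i}\Big\{\frac{|y_\alpha|^2}{v_\alpha^2},\ |s_i|^2,\ \frac{V_i}{4\gamma^2(1+K)^2}\Big\},\qquad\eta=\sqrt W.$$

Then $|r_i|\le(Cv)_i\eta\le K\eta$, $|x_i|\le(1+K)\eta+1$, and $|\tilde z_i|\le2\gamma(1+K)\eta$. Therefore

$$|X|\le c_X\eta+c,\qquad c_X=n^2\bar v+n(1+K)(1+2\gamma).$$

Conversely, $W\le c(1+|\tilde X|^2)$. Put $\chi_0=2dc_X$, and use (17) with $\varepsilon=1/\chi_0$. We estimate the derivative of a term that attains the maximum $W>0$.

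Suppose that $|y_\alpha|=\eta v_\alpha$. By (11) and (17), Lemma 2(iii) applies to $e=y_\alpha$ with $\Delta=\eta/2+c(1+|\sigma|)$. Since $\Delta^2\le\eta^2/2+c(1+|\sigma|^2)$, the derivative is at most $-W/(2\bar v)+c(1+|\sigma|^2)$.

Suppose that the term containing $V_i$ is maximal. We have $|\tilde x_i|^2\le2(1+K)^2W+c$. By (4), the derivative is at most $-\theta W/2+c(1+|\sigma|^2)$.

Suppose that $|s_i|=\eta$. There is a constant $\eta_0\ge1$ such that $\eta\ge\eta_0$ implies $|X|\le\eta^2$ and $|x^*|+h_i\le\eta^2$. For such $\eta$, (5) gives $|g_{i2}|\le2\eta^2\Phi(\eta^2)$. By (12), Young's inequality and (10),

$$\frac{\mathrm d}{\mathrm dt}|s_i|^2\le\eta^2\big[4\eta\Phi(\eta^2)+\Phi(\eta^2)^2-2\kappa(\eta)\big]+|\sigma|^2\le-W+|\sigma|^2.$$

For $\eta<\eta_0$, the state lies in a fixed bounded set. The derivative is then at most $c(1+|\sigma|)$, and hence at most $-W+c(1+|\sigma|^2)$.

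Lemma 1 now applies with $h=c(1+|\sigma|^2)$. Let $N(t)$ denote the expression in parentheses in (18). We obtain a constant $c_1\ge1$ such that

$$|\tilde X(t)|^2\le c_1(1+N(t)).\tag{20}$$

In particular, the solution exists on $[t_0,\infty)$.

*Step 2: an estimate on a fixed ball.* Consider a time interval on which $|\tilde X|^2\le2c_1$. On this ball, $\varphi_i^1$ is bounded and both errors in (16) are at most $c|\sigma|$. Since $\kappa$ is locally Lipschitz, there is also $c_2\ge1$ with

$$\big|\kappa(|s_i|+|r_i|)-\kappa(|s_i|+|x^*|)\big|\,|s_i|\le c_2|\tilde r_i|.\tag{21}$$

Put $\epsilon=1/(2Kc_2)$ and

$$U=\max_{\alpha,i}\Big\{\frac{|\tilde y_\alpha|^2}{\epsilon^2v_\alpha^2},\ |\tilde s_i|^2,\ \frac{|\tilde\varsigma_i|^2}4,\ \frac{V_i}{36\gamma^2}\Big\},\qquad\eta=\sqrt U.$$

The function $U$ is bounded above and below by positive multiples of $|\tilde X|^2$. Since $\tilde x_i=\tilde s_i+\tilde r_i-\tilde\varsigma_i$,

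$$|\tilde r_i|\le\eta/(2c_2),\qquad|\tilde x_i|\le4\eta,\qquad h_i\le10\gamma\eta.\tag{22}$$

Again we estimate the derivative of a maximal term.

For a register, subtract the equilibrium equation from (11) and use $|G_i(r_i)-G_i(x^*)|\le\rho_i|\tilde r_i|$. Lemma 2(iii) applies to $e=\tilde y_\alpha/\epsilon$ with $\Delta=c|\sigma|$. The derivative is at most $-U/\bar v+c|\sigma|^2$.

If $|\tilde\varsigma_i|=2\eta$, we use $\mathrm{sat}_1(s_i^*)=\varsigma_i^*$ to get

$$\frac{\mathrm d}{\mathrm dt}\frac{|\tilde\varsigma_i|^2}4\le\frac12\big(-|\tilde\varsigma_i|^2+|\tilde\varsigma_i||\tilde s_i|\big)\le-U.$$

If $V_i=36\gamma^2U$, then (4) and (22) bound the derivative by $-\theta(1-16/36)U+c|\sigma|^2\le-\theta U/2+c|\sigma|^2$.

Finally, suppose that $|\tilde s_i|=\eta$, and put $\ell=|s_i|+|x^*|$. Since $\eta\le|s_i|+1$, we have $|x^*|+h_i\le10\gamma(1+\ell)$. By (5) and (22),

$$|g_{i2}-g_i^*|\le10\gamma\eta\,\Phi(10\gamma(1+\ell)).$$

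Inequality (2), with $k(\cdot)=\kappa(\cdot+|x^*|)$, gives

$$\langle\tilde s_i,\ \kappa(\ell)s_i-g_i^*\rangle\ge\kappa(\ell)\eta^2/2.$$

Insert these bounds and (21) into (12), and use $2\eta\|\varphi_i^1\||\sigma|\le\eta^2+c|\sigma|^2$. By (10),

$$\frac{\mathrm d}{\mathrm dt}|\tilde s_i|^2\le\eta^2\big[20\gamma\Phi(10\gamma(1+\ell))-\kappa(\ell)+2\big]+c|\sigma|^2\le-U+c|\sigma|^2.$$

By Lemma 1, there is $c_3$ such that, whenever $|\tilde X|^2\le2c_1$ throughout $[t_1,t]$,

$$|\tilde X(t)|^2\le c_3\Big(\mathrm e^{-\lambda(t-t_1)}|\tilde X(t_1)|^2+\int_{t_1}^t\mathrm e^{-\lambda(t-s)}|\sigma(s)|^2\,\mathrm ds\Big).\tag{23}$$

*Step 3: combining the bounds.* If $N(t)\ge1$, then (20) gives $|\tilde X(t)|^2\le2c_1N(t)$.

Otherwise, let $t_1$ be the last time in $[t_0,t]$ at which the continuous function $N$ equals one, or let $t_1=t_0$ if there is no such time. On $[t_1,t]$ we have $N\le1$, so $|\tilde X|^2\le2c_1$ by (20). In both cases, $|\tilde X(t_1)|^2\le2c_1N(t_1)$. Moreover,

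$$N(t)=\mathrm e^{-\lambda(t-t_1)}N(t_1)+\int_{t_1}^t\mathrm e^{-\lambda(t-s)}|\sigma(s)|^2\,\mathrm ds.$$

Thus (23) gives $|\tilde X(t)|^2\le2c_1c_3N(t)$. This proves (18) with $\Gamma=2c_1\max\{1,c_3\}$. Minkowski's inequality in $L^{p/2}$ gives (19). ∎

**Remark 3.** Theorem 1 compares with earlier results as follows.

(1) The intensities are bounded in [1, 7, 11], and grow at most linearly in [12], where the noise is a martingale difference. Here the envelope and the correlation are both arbitrary. Unlike [10–12], we do not obtain exact convergence under persistent noise. That is impossible in our noise class, because a constant gradient error cannot be distinguished from a change of cost.

(2) The graph may be switching and unbalanced, which answers the question left in [1]. With (7) and either (E1) or (E2), the agents need not know $T$, $\delta$ or any out-degree. On the fixed balanced digraphs of [1], relay (8) transmits at most two vectors per agent, as the algorithm of [1] does.

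(3) No matrix inequality has to be solved, and the rate $\lambda$ does not depend on $\Phi$. The constant $\Gamma$ depends on the problem data, including $\Phi$ and $x^*$, and we have not optimized it.

We next show that the anchor, the expansion, and the restriction on $\varphi^2$ in Assumption 3 are needed. It suffices to consider two scalar agents with $\dot x_i=u_i$, $a_{12}=a_{21}=1$ and $f_i(x)=(x-b_i)^2/2$.

By a *time-invariant algorithm* we mean the following. Each agent has a finite-dimensional controller state. It chooses finitely many query points from its own plant and controller state. It forms its message from this state and the returned gradients. From these data and the received message, it computes $u_i$ and the derivative of its controller state. The rules do not depend on $t$ or $b=(b_1,b_2)$, and closed-loop solutions are unique.

The algorithm is *exact* if, for every $b$, the noise-free closed loop has an equilibrium $X^b$ with $x_1=x_2=(b_1+b_2)/2$. Let $\mathcal M(a)$ be the largest norm of a message at $X^{(2a,0)}$ and $X^{(0,2a)}$.

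**Theorem 2.** Consider an exact time-invariant algorithm with true costs given by $b=0$. Let $\phi:\mathbb R\to[1,\infty)$ be locally Lipschitz and unbounded.

(i) If the gradient evaluations of agent 1 have error $\phi(x_1)\sigma$, the closed loop is not NOS stable in the second moment at $X^0$.

(ii) The same holds if the error at a query point $q$ is $\phi(q)\sigma$ and, at every $X^b$, agent 1 queries only the optimum.

(iii) Suppose that agent $i$ receives its message with error $\phi(x_i)\sigma_i$, where $\sigma=(\sigma_1,\sigma_2)$. If the closed loop is NOS stable in the second moment at $X^0$, then $\mathcal M(a)\ge c|a|\phi(a)$ for all large $|a|$.

These statements remain true if (13) is required only with $\mathrm E|x_1(t)|^2$ on its left side, and only for bounded, zero-mean, stationary, ergodic, piecewise constant noises.

*Proof.* Take $t_0=0$, and suppose that this weakened form of (13) holds. Let $\bar X$ be a state with $x_1=a$ that is an equilibrium under some constant noise $\bar\sigma$. We claim that

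$$a^2\le4(1+\varrho(1))\,S,\qquad S=\max\{1,|\bar\sigma|^2\}.\tag{24}$$

Choose $t>0$ with $\omega(|\bar X-X^0|,t)\le1$, and put $P=4tS$. Take the $P$-periodic function equal to $\bar\sigma$ on $[0,2t)$, to $-\bar\sigma$ on $[2t,4t)$, and to zero on the rest of the period. Shift it by a uniformly distributed phase. The resulting noise has all the listed properties, and $\mathrm E|\sigma|^2=|\bar\sigma|^2/S\le1$.

With probability at least $t/P=1/(4S)$, this noise equals $\bar\sigma$ throughout $[0,t]$. On that event, the solution starting at $\bar X$ stays there. Thus $a^2/(4S)\le\mathrm E|x_1(t)|^2\le1+\varrho(1)$, which proves (24).

For (i) and (ii), take $\bar X=X^{(2a,0)}$ and $\bar\sigma=-2a/\phi(a)$. Every evaluation by agent 1 returns $q-2a$, as it would without noise if $b_1=2a$. Hence $\bar X$ is an equilibrium. By (24), $a^2\le c\max\{1,a^2/\phi(a)^2\}$ for all $a$. This fails along a sequence with $|a|\to\infty$ and $\phi(a)\to\infty$.

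For (iii), give agent 1 its state from $X^{(0,2a)}$ and agent 2 its state from $X^{(2a,0)}$. Each agent then has its true cost, and $x_1=x_2=a$. Choose $\bar\sigma_i$ so that agent $i$ receives the message it would receive at the equilibrium from which its state was taken. The combined state is an equilibrium, and $|\bar\sigma|^2\le8\mathcal M(a)^2/\phi(a)^2$. Now (24) gives the assertion. ∎

**Remark 4.** Theorem 2 has three consequences.

(1) The algorithm of [1] queries only at $x_i$, and its equilibria can be chosen with $\mathcal M(a)=O(|a|)$. By (ii) and (iii), it fails for every such unbounded $\phi$, in the gradients or in the links, whatever its gains.

(2) For the link intensity $\phi(a)=(1+|a|)^\nu$ with $\nu>0$, part (iii) requires messages of order $|a|^{1+\nu}$. Profile (E3) attains this order, because the equilibrium registers are $O(|a|)$ and $\chi_0$ does not depend on $a$. In particular, for intensities of linear growth in the receiver's state, quadratic messages are necessary and sufficient in this two-agent problem.

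(3) Some knowledge of the envelope is necessary. Given any exact time-invariant algorithm, choose an unbounded $\phi$ with $\phi(k)\ge\mathcal M(k)$ at all integers $k$. By (iii), the algorithm is not NOS stable for this intensity.

## 4 Applications to the average consensus problem

Suppose that agent $i$ holds a fixed vector $b_i$, for example a stored initial measurement. The agents are to reach $\bar b=\frac1n\sum_ib_i$. Agent $i$ reads its datum as $\hat b_i=b_i+\varphi^2(X,t)\sigma$, with $\|\varphi^2\|\le\Phi(0)$.

**Theorem 3.** Let Assumptions 1 and 3–5 hold with $x^*=\bar b$. Replace (6) by $\hat G_i=\hat b_i$, and choose the other parts as in Theorem 1. Then (18) and (19) hold at an equilibrium with $x_i=\bar b$ for all $i$. The constant $\Gamma$ may depend on $b_1,\dots,b_n$.

*Proof.* Take $f_i(x)=|x-b_i|^2/2$. Assumption 2 holds with $L=\mu_i=1$, so $\rho_i=0$. Then (6) reduces to $\hat G_i=-\hat\nabla f_i(0)$, which has the form $\hat b_i$. Apply Theorem 1. ∎

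## 5 Example

We verify the assumptions analytically for a variant of the FitzHugh–Nagumo network in [1]. No numerical simulation is reported. Take eight scalar agents with

$$g_{i1}=x_i-2z_i,\qquad g_{i2}=x_i(x_i-w_i)(1-x_i),\qquad w_i\in[0,1].$$

The edges of a directed ring are activated cyclically, one at a time, with unit weight and for one time unit each. The graph is disconnected and unbalanced at every instant, and Assumption 1 holds with $T=8$ and $\delta=1$. The costs $f_i(x)=(x-i)^2+\sin x$ satisfy Assumption 2 with $\mu_i=1$ and $L=3$.

Let each noise term be one component of $\sigma$ multiplied by a scalar intensity. Take the intensities $1$ for $z_i$, $1+x_i^2$ for $x_i$, $1+q^2$ for the gradients, and $1+\zeta+x_i$ for the links into agent $i$. With $z_i^*=x^*/2$ and $V_i=\tilde z_i^2$,

$$\dot V_i\le-2V_i+\tilde x_i^2+|\sigma|^2,\qquad|g_{i2}|\le(1+|x_i|)^3,\qquad|\partial g_{i2}/\partial x_i|\le3(1+|x_i|)^2.$$

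Hence Assumptions 3 and 5 hold with $\theta=2$, $\gamma=1$ and $\Phi(\ell)=3(1+\ell)^3$, and profile (E2) applies.

Let $\sigma$ be any measurable stationary process whose components have Student distributions with three degrees of freedom. This noise has finite power and an infinite third absolute moment. With relay (7), Theorem 1 gives

$$\limsup_{t\to\infty}\mathrm E|X(t)-X^*|^2\le(\Gamma/\lambda)\,\mathrm E|\sigma(t_0)|^2<\infty.$$

Both the graph and the intensities lie outside the assumptions of [1].

## 6 Conclusion

For nonlinear agents with exponentially NOS stable internal dynamics, we have shown that the DOP can be solved with exponential NOS stability in every moment $p\ge2$ over unbalanced, uniformly jointly strongly connected digraphs. The noise may be arbitrarily correlated, and its intensities may have any known growth of the form in Assumption 3. The algorithm uses one additional gradient evaluation and superlinear messages, and both are necessary for exact time-invariant algorithms in the sense of Theorem 2. The smallest achievable noise gain, and the smallest message size on links whose intensity depends on the message itself, remain to be determined.

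**References**

1. Wang D, Wang Z, Wu Z J, et al. Distributed convex optimization for nonlinear multi-agent systems disturbed by a second-order stationary process over a digraph. Sci China Inf Sci, 2022, 65: 132201
2. Wang J, Elia N. Control approach to distributed optimization. In: Proceedings of the 48th Annual Allerton Conference, 2010. 557–561
3. Kia S S, Cortés J, Martínez S. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. Automatica, 2015, 55: 254–264
4. Nedić A, Olshevsky A, Shi W. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J Optim, 2017, 27: 2597–2633
5. Wang X H, Hong Y G, Ji H B. Distributed optimization for a class of nonlinear multiagent systems with disturbance rejection. IEEE Trans Cybern, 2016, 46: 1655–1666
6. Zhang J, Liu L, Wang X H, et al. Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback. 2021. ArXiv:2111.08482
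7. Mateos-Núñez D, Cortés J. Noise-to-state exponentially stable distributed convex optimization on weight-balanced digraphs. SIAM J Control Optim, 2016, 54: 266–290
8. Pu S. A robust gradient tracking method for distributed optimization over directed networks. 2020. ArXiv:2003.13980
9. Bin M, Notarnicola I, Parisini T. Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization. 2022. ArXiv:2204.10030
10. Wang Y, Wang M, Cao X. Noise-robust distributed optimization over directed graphs with row stochastic matrices. 2026. ArXiv:2609.29481
11. Sun J, Lu K, Yu X. Convergence analysis of continuous-time distributed stochastic gradient algorithms. 2026. ArXiv:2602.07836
12. Li T, Fu K, Fu X. Distributed stochastic subgradient optimization algorithms over random and noisy networks. 2020. ArXiv:2008.08796
13. Wu Z J. Stability criteria of random nonlinear systems and their applications. IEEE Trans Automat Contr, 2015, 60: 1038–1049
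14. Nazin A V, Nemirovsky A S, Tsybakov A B, et al. Algorithms of robust stochastic optimization based on mirror descent method. Autom Remote Control, 2019, 80: 1607–1627
15. Holland M J. Robust learning with anytime-guaranteed feedback. 2021. ArXiv:2105.11135
16. Dasarathan S, Tepedelenlioğlu C, Banavar M K, et al. Robust consensus in the presence of impulsive channel noise. 2014. ArXiv:1408.3704
17. Mishchenko K, Iutzeler F, Malick J, et al. A delay-tolerant proximal-gradient algorithm for distributed learning. In: Proceedings of the 35th International Conference on Machine Learning, 2018
18. Ye M, Hu G. Distributed Nash equilibrium seeking by a consensus based approach. IEEE Trans Automat Contr, 2017, 62: 4811–4818
19. Pu S, Shi W, Xu J, et al. Push-pull gradient methods for distributed optimization in networks. IEEE Trans Automat Contr, 2021, 66: 1–16
20. Seshagiri S, Khalil H K. Robust output feedback regulation of minimum-phase nonlinear systems using conditional integrators. Automatica, 2005, 41: 43–54
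21. Jiang Z P, Mareels I M Y, Wang Y. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. Automatica, 1996, 32: 1211–1215
22. Nesterov Y. Introductory Lectures on Convex Optimization: A Basic Course. Boston: Kluwer, 2004
23. Moreau L. Stability of continuous-time distributed consensus algorithms. In: Proceedings of the 43rd IEEE Conference on Decision and Control, 2004. 3998–4003
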